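\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Sharp Mixing Threshold for U-Shaped Position Bias\\ in ALiBi Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Residual-aware attention rollout reproduces the U-shaped token influence measured in ALiBi language models, but no theorem says when the multi-head rollout has a single valley. We show that this depends on the total attention mixing $\tau$ per unit of logarithmic head slope. For arbitrary slopes in $(0,1]$ and per-layer mixing at most $1/4$, one explicit quantity decides the shape up to an absolute constant. When it is small, the exact profile is convex at every context length. When it is large, every sufficiently long context has an interior peak. For geometric slopes spanning $[e^{-L},1]$, in the limit of a wide range, many heads and small per-layer mixing, the threshold is $\tau=L$. Below it the profile is convex, except possibly at context lengths of order $e^L$. Above it the recency arm reverses within a bounded number of tokens. At the exceptional lengths, convexity holds below $3L/4$ and can fail strictly below $L$. No slopes in the same range avoid interior peaks at long contexts beyond $\tau=L+5$, and only asymptotically geometric slopes approach this bound.
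\end{abstract}

\section{Introduction}

Causal Transformers tend to favor the beginning and the end of their context over its middle~\cite{liu}. Herasimchyk, Labryga, Prusina and Laue~\cite{hlpl} model this bias by a product of matrices $(1-\lambda_t)I+\lambda_tA$. For ALiBi models~\cite{press}, their kernel $A$ uses only the causal mask and the head slopes. With measured coefficients $\lambda_t$, the last row of the product is close to measured token influence and is often a broad U.

This shape is not automatic. Each ALiBi head decays with distance, but composing decaying kernels moves mass away from the last token and can create a bump in the interior. The first token adds a second effect, because each head is normalized differently near the start of the context. We therefore ask: \emph{how much mixing can a given set of slopes absorb before the single valley breaks, and which slopes absorb the most?}

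The answer singles out the geometric slopes that ALiBi already uses, which were chosen empirically. Our contributions are:
\begin{itemize}
\item \textbf{Convexity at every context length.} We give a closed-form condition under which the exact finite-depth, multi-head profile is convex. It is necessary up to an absolute constant (Theorem~\ref{thm:load}).
\item \textbf{A sharp threshold.} For geometric slopes, the critical total mixing is asymptotically the logarithm $L$ of the slope ratio. Influence near the last token follows a power law with exponent $\tau/L-1$ (Theorem~\ref{thm:sharp}).
\item \textbf{Optimality of geometric slopes.} No other slope distribution on the same range reaches this threshold (Theorem~\ref{thm:budget}).
\end{itemize}

\section{Related work}

\noindent\textbf{Shape of attention rollout.}
Rollout is due to Abnar and Zuidema~\cite{abnar}. Wu et al.~\cite{wu} prove first-token collapse without residuals. They also show, for one decay rate, that depth and decay together can favor an intermediate distance. The closest results to ours are in Appendices C and D of~\cite{hlpl}, and concern an exponential approximation of the rollout. They give conditions under which the ends exceed the middle on average. They also prove a single-valley statement whose right arm is one token long. That statement needs rows that are nonincreasing in the key position, which excludes ALiBi with positive slopes. Chowdhury~\cite{chowdhury} solves the uniform causal kernel, where the right arm is again one token. Huan and Yuan~\cite{huan} give sufficient conditions for regional inequalities of adjoint sensitivity. Duerinckx, Geshkovski and Rossi~\cite{dgr} derive a U-shape for a different observable, a retrieval profile in a reduced particle model. We know of no earlier convexity theorem or shape threshold for multi-head rollout.

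\noindent\textbf{ALiBi slopes.}
Chi et al.~\cite{chi} study slope choices empirically through receptive fields. Litman and Guo~\cite{litman} derive a single linear bias from a maximum-entropy principle. Our optimality result concerns the distribution of slopes across heads.

\noindent\textbf{Mixtures of geometric laws.}
It is classical that geometrically spaced exponentials approximate a power law, and that the gamma law has L\'evy density $\theta e^{-x}/x$. Completely monotone sequences are characterized by an exponential representation with density at most one; see~\cite{svh} and~\cite[Section 2.7]{kw}, and~\cite{hansen} for related monotonicity criteria. These facts suggested the value of our threshold, and they explain it for a continuum of heads on a context with no first token. They do not apply to the rollout itself. At finite length the heads are not convolutions and do not commute. Even without a first token, finitely many heads and two or more layers give multiple poles, which rule out complete monotonicity.

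\section{Notation and problem setup}

\noindent\textbf{Kernel.}
There are $n$ tokens and $H$ heads, with slopes $0<m_1\le\dots\le m_H\le1$. Put $q_h=e^{-m_h}$ and $\mu_h=1-q_h$. The content-free ALiBi kernel of~\cite{hlpl} is
\[
A_{ij}=\frac1H\sum_{h=1}^H\frac{\mu_h\,q_h^{\,i-j}}{1-q_h^{\,i}}\quad(j\le i),\qquad A_{ij}=0\quad(j>i).
\]

\noindent\textbf{Rollout.}
For $\lambda_1,\dots,\lambda_T\in(0,1)$, let $R^{(t)}=(1-\lambda_t)I+\lambda_tA$. The \emph{profile} is $p=e_n^\top R^{(T)}\cdots R^{(1)}$. Write
\[
\tau=\sum_t\lambda_t,\qquad \sigma=\sum_t\frac{\lambda_t}{1-\lambda_t},\qquad \lambda=\max_t\lambda_t ,
\]
so that $(1-\lambda)\sigma\le\tau\le\sigma$. The \emph{exponential model} $p=e_n^\top e^{\tau(A-I)}$ is the limit of $\lambda_t=\tau/T$ as $T\to\infty$. All statements include it, with $\lambda=0$ and $\sigma=\tau$.

\noindent\textbf{Shape.}
The profile is \emph{convex} if $p(j-2)-2p(j-1)+p(j)\ge0$ for $3\le j\le n$. It has an \emph{interior peak} if $p(j)>\max\{p(i),p(k)\}$ for some $i<j<k$. A convex profile has no interior peak. It has a single valley, which may lie at an endpoint.

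\noindent\textbf{Long-context limit.}
The \emph{lag} of position $j$ is $n-j$. The limits $\pi_d=\lim_{n\to\infty}p(n-d)$ form a probability distribution, with
\begin{equation}\label{eq:gf}
\Pi(z):=\sum_{d\ge0}\pi_dz^d=\prod_t\bigl(1-\lambda_t+\lambda_t\alpha(z)\bigr),\qquad
\alpha(z)=\frac1H\sum_h\frac{\mu_h}{1-q_hz}.
\end{equation}
In the exponential model, $\Pi=e^{\tau(\alpha-1)}$. Dropping the denominators in $A$ shows that $p(n-d)\ge\pi_d$ for $d<n$.

\noindent\textbf{Geometric slopes.}
The \emph{ladder} of range $L$ has $m_h=r^{H+1-h}$ with $r=e^{-L/H}$, so $m_1=e^{-L}$. Standard ALiBi, with $H$ a power of two, is the ladder with $L=8\log2\approx5.55$.

\section{Finite-depth shape: arbitrary slopes}\label{sec:finite}

A head of slope $m_k$ loses a fraction $\mu_k$ of its weight with each further token of distance. Steps taken by flatter heads in other layers replace part of that loss. The \emph{load} compares the two rates:
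\[
\Theta=\frac{\sigma}{H}\max_{1\le k\le H}\frac1{\mu_k}\sum_{h\le k}q_h\mu_h .
\]
For the ladder, $\Theta\le\sigma/(H(1-r))$ by \eqref{eq:ladder} below, and $H(1-r)\to L$ as $H\to\infty$.

\begin{theorem}[The load controls the shape]\label{thm:load}
For any slopes, depth and schedule:
\begin{enumerate}
\item[(i)] If $\lambda\le1/4$ and $\Theta\le(2-3\lambda)/5$, then $p$ is convex for every $n$.
\item[(ii)] If $\Theta\le1$, then $\pi_0\ge\pi_1\ge\pi_2\ge\cdots$.
\item[(iii)] If $(1-\lambda)\Theta>4$, then $p$ has an interior peak for all sufficiently large $n$.
\end{enumerate}
\end{theorem}

The proof of (i) arranges the rollout paths in a tree, in which each path is lengthened at its flattest head. A second difference of $p$ then becomes a sum over paths, and a quadratic potential shows that every term is nonnegative.

\noindent\textbf{A budget for each range of slopes.}
Avoiding interior peaks limits the mixing that any interval of slopes can carry.

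\begin{theorem}[Mixing budget and rigidity]\label{thm:budget}
Suppose $p$ has no interior peak for infinitely many $n$. Then, for $0<m_-\le m_+\le1$,
\[
\frac{\tau}{H}\,\#\{h:m_-\le m_h\le m_+\}\le\log\frac{m_+}{m_-}+5 .
\]
In particular, if all slopes lie in $[e^{-L},1]$, then $\tau\le L+5$ and
\[
\sup_{0\le s\le L}\left|\frac{\#\{h:m_h\ge e^{-s}\}}{H}-\frac sL\right|\le\frac{5+[L-\tau]_+}{L}.
\]
\end{theorem}

Thus slopes that support $\tau=(1-o(1))L$ as $L\to\infty$ have asymptotically uniform logarithms. Section~\ref{sec:deep} shows that the ladder does support this much. The estimates are also informative at a standard model size.

\begin{corollary}[Standard ALiBi with 32 heads]\label{cor:32}
Take the exponential model and the ladder with $H=32$ and $L=8\log2$. If $\tau\le3$, then $p$ is convex for every $n$. If $\tau\le5.09$, then $\pi$ is nonincreasing. If $\tau\ge6.6$, then $p$ has an interior peak for all sufficiently large $n$.
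\end{corollary}

\section{Large-depth shape: a sharp threshold}\label{sec:deep}

We now consider a sequence of models in which all parameters, including $n$, may vary. ``Eventually'' means for all but finitely many members of the sequence.

\begin{assumption}[Wide ladder and small steps]\label{ass}
The slopes form a ladder, $L\to\infty$, $H/L\to\infty$, $\lambda\to0$, and $\tau/L\to\theta\in(0,\infty)$.
\end{assumption}

\begin{theorem}[Sharp mixing threshold]\label{thm:sharp}
Under Assumption~\ref{ass}:
\begin{enumerate}
\item[(i)] \textbf{Convexity.} If $\theta<1$ and $|\log n-L|\to\infty$, then $p$ is eventually convex. If $\theta<3/4$, this holds with no condition on $n$.
\item[(ii)] \textbf{Recency exponent.} If $n/L\to\infty$, then $p(n-d)/p(n)\to u_d>0$ for each fixed $d$. Here $u_d\sim c_\theta d^{\theta-1}$ as $d\to\infty$, with $c_\theta>0$.
\item[(iii)] \textbf{Interior peak.} If $ne^{-L}\to\infty$, then $e^{-L}$ times the lag converges in law under $p$ to the gamma distribution of shape $\theta$ and rate one. If also $\theta>1$, there are positions $i<j<n$ with $p(j)/\max\{p(i),p(n)\}\to\infty$.
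\end{enumerate}
\end{theorem}

For contexts shorter than the reach $e^L$ of the flattest head, the same threshold decides whether the right arm of the U is broad.

\begin{corollary}[A U with a broad right arm]\label{cor:U}
Under Assumption~\ref{ass}, let $n/L\to\infty$ and $ne^{-L}\to0$. If $\theta<1$, then eventually $p$ is convex and is minimized only at interior positions, whose lags tend to infinity. If $\theta>1$, there is a fixed $d$ such that eventually $p(n-d)>p(n)$.
\end{corollary}

The restriction on $n$ in Theorem~\ref{thm:sharp}(i) cannot be removed.

\begin{proposition}[Exceptional context lengths]\label{prop:window}
There is $\theta_0<1$ with the following property. In the exponential model under Assumption~\ref{ass}, if $\theta_0<\theta\le1$ and $ne^{-L}\to\log2$, then $p$ is eventually not convex.
\end{proposition}

\section{Discussion and limitations}

\noindent\textbf{Scope.}
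The theorems concern the content-free rollout. Its agreement with gradient influence is an empirical finding of~\cite{hlpl}, and we make no claim about retrieval accuracy or RoPE. The convexity results need $\lambda\le1/4$, which a measured schedule may violate. Theorem~\ref{thm:load}(ii), (iii) and Theorem~\ref{thm:budget} do not need it.

\noindent\textbf{Constants.}
The constants in Section~\ref{sec:finite} are not optimized. The largest $\theta$ for which convexity holds at all lengths simultaneously lies in $[3/4,1)$. We have not determined its value.

\section{Conclusion}

The single valley of the ALiBi rollout depends on how mixing is spread over the head slopes. At long contexts, each factor of $e$ in the slope range supports asymptotically one unit of total mixing, and only geometric spacing attains this rate. The slope range must therefore grow exponentially with total mixing if interior peaks are to be avoided at all lengths.

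\appendix

\section*{Appendix overview}
Appendix~\ref{app:paths} proves the pathwise inequality behind all the convexity statements.\\
Appendix~\ref{app:finite} proves the results of Section~\ref{sec:finite}.\\
Appendix~\ref{app:deep} proves the results of Section~\ref{sec:deep}.

\section{Proofs of theoretical results}

Path arguments are given at finite depth. They pass to the exponential model because convexity and monotonicity are preserved under limits. The other arguments apply to it directly.

\subsection{A pathwise bound on second differences}\label{app:paths}

For integers $x\ge1$, put
\[
\psi_h(x)=\frac{\mu_h}{1-q_h^x}=\frac1{1+q_h+\dots+q_h^{x-1}},\qquad
\phi_h(x)=\psi_h(x)-\mu_h=\frac1{q_h^{-1}+\dots+q_h^{-x}} .
\]
Then $\phi_h(x)\le1/x\le\psi_h(x)$. As functions of $h$, $\psi_h$ is nondecreasing, while $\phi_h$ and $\phi_h/q_h$ are nonincreasing. Also
\begin{equation}\label{eq:phi}
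q_h\phi_h(x)=\phi_h(x+1)\bigl(1+\phi_h(x)\bigr)\ge\phi_h(x+1).
\end{equation}

\noindent\textbf{Paths.}
A path starts at $n$ and visits the layers in the order $T,\dots,1$. The words ``before'' and ``after'' refer to this order. At layer $t$ and position $x$, the path either \emph{rests}, with weight $R^{(t)}_{xx}$, or \emph{hops} to $x-\ell$ using a head $h$, with weight $\lambda_t\psi_h(x)q_h^\ell/H$, where $1\le\ell<x$. The weight $W(\omega)$ of a path $\omega$ is the product over layers, and $p(j)$ is the total weight of paths ending at $j$.

Order the pairs $(h,t)$ lexicographically. The \emph{anchor} of a path is its hop with the smallest pair, and the \emph{type} $k$ of the path is the head of its anchor. For a resting layer $t$, let $S_t$ be the set of heads $h$ for which $(h,t)$ is smaller than the anchor's pair. It is either $\{h<k\}$ or $\{h\le k\}$. The path with no hop has type $H+1$ and $S_t=\{1,\dots,H\}$. For this type we set $q_{H+1}=\phi_{H+1}=0$ and $\mu_{H+1}=\psi_{H+1}=1$.

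\noindent\textbf{The tree.}
The \emph{parent} of a path is obtained by shortening its anchor by one and keeping all other heads and lengths. An anchor of length one becomes a rest. The descendants of $\omega$ in generation $s$ are therefore obtained by distributing $s$ extra units of length among its anchor and its rests, where a rest at layer $t$ that receives length chooses a head in $S_t$.

For $\omega$ ending at $j\ge3$ and $s=1,2$, let $g_sW(\omega)$ be the total weight of these descendants. Every path ending at $j-s$ has exactly one ancestor ending at $j$. Hence
\begin{equation}\label{eq:tree}
p(j-2)-2p(j-1)+p(j)=\sum_{\omega\text{ ending at }j}W(\omega)\,v(\omega),\qquad v(\omega):=g_2-2g_1+1 .
\end{equation}

For the rest of this subsection assume $\lambda\le1/4$, and set
\[
\eta=\frac{\lambda}{2(1-\lambda)}\le\frac16,\qquad
\zeta_k=\min\bigl\{1-2\eta,\ 1-(e^{m_k/2}-1)^2\bigr\}-\eta>\frac25\quad(k\le H),\qquad \zeta_{H+1}=1 .
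\]

\begin{lemma}[Pathwise second difference]\label{lem:main}
Let $\omega$ have type $k$ and end at $j\ge3$. For $\epsilon\ge0$ and $b=\epsilon+\eta$,
\[
v(\omega)\ge\Bigl(\frac12-b-\frac{b^2}2\Bigr)\mu_k^2-\frac\sigma H\max_{j\le x\le n}\bigl[\Lambda_k^\epsilon(x)\bigr]_+,
\qquad
\Lambda_k^\epsilon(x):=\sum_{h\le k}q_h\psi_h(x)\bigl(\mu_h-\epsilon\mu_k-\zeta_k\phi_k(x)\bigr).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a recursion.}
We compute $(g_1,g_2)$ layer by layer, starting from $(0,0)$. At each stage, $g_s$ is the relative weight of the partial descendants that have used $s$ extra units. If $\omega$ enters the next layer at $x\ge3$, they enter it at $x-s$. Put $f_h=\phi_h(x-1)$. Then $\psi_h(x-1)/\psi_h(x)=1+f_h$. By \eqref{eq:phi}, $\phi_h(x-2)\ge f_h(1+f_h)/q_h$, so
\begin{equation}\label{eq:rho}
\rho_h:=\frac{\psi_h(x-2)}{\psi_h(x)}=1+(1+q_h)\phi_h(x-2)\ge1+\Bigl(2+\frac{\mu_h}{q_h}\Bigr)f_h+2f_h^2 .
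\end{equation}
Shifting a step and lengthening a step act, respectively, by
\[
\mathsf D_h(g_1,g_2)=\bigl((1+f_h)g_1,\ \rho_hg_2\bigr),\qquad
\mathsf Q_h(g_1,g_2)=\bigl(g_1+q_h,\ g_2+q_hg_1+q_h^2\bigr).
\]
A hop other than the anchor applies $\mathsf D_h$ for some $h\ge k$. The anchor applies $\mathsf D_k$ and then $\mathsf Q_k$. A rest at layer $t$, with $S=S_t$, applies
\begin{equation}\label{eq:mix}
(1-a)\,\mathrm{id}+\sum_{h\notin S}a_h\mathsf D_h+\sum_{h\in S}a_h\,\mathsf Q_h\circ\mathsf D_h,
\qquad a_h=\frac{\lambda_t\psi_h(x)}{HR^{(t)}_{xx}},\quad a=\sum_{h=1}^Ha_h .
\end{equation}
We regard a single $\mathsf D_h$ as the case $a_h=a=1$, $S=\emptyset$ of this map. Write $F=\sum_ha_hf_h$ and $c=\sum_{h\in S}a_hq_h$. The increment of $g_1$ under \eqref{eq:mix} is $\Delta g_1=Fg_1+c$.

At a rest, $a\le\lambda_t$, so $a/(2-a)\le\eta$. Moreover $1-a=(1-\lambda_t)/R^{(t)}_{xx}$, so $c\le2\eta(1-a)\psi_k(x)$. Together with $c^2\le a\sum_Sa_hq_h^2$, these give
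\begin{equation}\label{eq:c}
\frac{c^2}{2-a}\le\eta\sum_{h\in S}a_hq_h^2,\qquad \frac{c^2}{2-a}\le\eta\,\psi_k(x)\,c .
\end{equation}
Both hold trivially for a single $\mathsf D_h$, where $c=0$.

\emph{Step 2: a potential.}
Let $K=g_2-g_1^2/2$ and $E=K-g_1+\frac12$. Then
\begin{equation}\label{eq:v}
g_2-2g_1+1=E+\tfrac12(g_1-1)^2 .
\end{equation}
Under \eqref{eq:mix}, $\Delta K=\Delta g_2-g_1\Delta g_1-\frac12(\Delta g_1)^2$, where
\[
\Delta g_2=g_2\sum_ha_h(\rho_h-1)+\sum_{h\in S}a_hq_h\bigl((1+f_h)g_1+q_h\bigr).
\]
If $K\ge0$, two applications of Cauchy--Schwarz give
\[
\tfrac12(Fg_1+c)^2\le\frac{F^2g_1^2}{a}+\frac{c^2}{2-a}\le2g_2\sum_ha_hf_h^2+\frac{c^2}{2-a}.
\]
Combining this with \eqref{eq:rho}, we obtain
\begin{equation}\label{eq:K}
\Delta K\ge\sum_ha_hf_h\Bigl(2K+\frac{\mu_h}{q_h}g_2\Bigr)+\sum_{h\in S}a_hq_h(f_hg_1+q_h)-\frac{c^2}{2-a}.
\end{equation}

\emph{Step 3: invariants.}
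Let $q=q_{\min\{k,H\}}\ge e^{-1}$. Heads in $S$ have $q_h\ge q$, and the other heads that occur in \eqref{eq:mix} have $q_h\le q$. We claim that
\begin{equation}\label{eq:inv}
g_2\ge qg_1\ \text{ and }\ K\ge\tfrac12qg_1\ \text{ at all stages},\qquad
K\ge(1-\eta)qg_1\ \text{ before the anchor}.
\end{equation}
These hold initially. The first is preserved by each $\mathsf D_h$, by each $\mathsf Q_h$ with $q_h\ge q$, and by convex combinations. By \eqref{eq:K} and \eqref{eq:c}, the map \eqref{eq:mix} has $\Delta K\ge2FK+(1-\eta)qc$. Since $\Delta g_1=Fg_1+c$, it preserves both bounds on $K$. Finally, $\mathsf Q_k$ adds $q^2/2$ to $K$ and $q$ to $g_1$, which preserves $K\ge qg_1/2$.

\emph{Step 4: the change in $E$.}
Subtract $\Delta g_1$ from \eqref{eq:K} and use \eqref{eq:c}:
\begin{equation}\label{eq:E}
\Delta E\ge\sum_ha_hf_h\Bigl(2K+\frac{\mu_h}{q_h}g_2-g_1+\mathbf 1_{\{h\in S\}}q_hg_1\Bigr)-\sum_{h\in S}a_hq_h\bigl(\mu_h+\eta\psi_k(x)\bigr).
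\end{equation}
By \eqref{eq:inv}, the large bracket is at least $g_1(q/q_h-1)\ge0$ when $h\notin S$. When $h\in S$, it is at least
\[
g_1(q/q_h+q_h-1)\ge g_1(2\sqrt q-1)\ge0 .
\]
So the first sum in \eqref{eq:E} is never negative. For $k\le H$ we keep two parts of it. Write $x_t$, $a_{t,h}$ and $c_t$ for the values at a resting layer $t$.

At a rest after the anchor, $g_1\ge q$. For $h\in S_t$, monotonicity of $\phi_h/q_h$ and \eqref{eq:phi} give $f_h\ge q_hf_k/q\ge q_h\phi_k(x_t)/q^2$. The first sum is then at least
\[
\frac{2\sqrt q-1}{q}\,\phi_k(x_t)c_t=\bigl(1-(e^{m_k/2}-1)^2\bigr)\phi_k(x_t)c_t .
\]
At the map $\mathsf D_k$ of the anchor, the stronger invariant in \eqref{eq:inv} shows that the first sum is at least $(1-2\eta)qf_kg_1$. Here $g_1$ is at least the sum of $c_t$ over earlier rests. Each of these has $x_t\ge x$, so $qf_k\ge\phi_k(x_t)$.

Thus every rest, before or after the anchor, is credited with at least $(\zeta_k+\eta)\phi_k(x_t)c_t$. The initial value of $E$ is $1/2$, and $\mathsf Q_k$ adds $(\mu_k^2-1)/2$. Since $\psi_k=\mu_k+\phi_k$, the final value satisfies
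\begin{equation}\label{eq:Efinal}
E\ge\frac{\mu_k^2}2-\sum_{\text{rests }t}\ \sum_{h\in S_t}a_{t,h}q_h\bigl(\mu_h+\eta\mu_k-\zeta_k\phi_k(x_t)\bigr).
\end{equation}
For $k=H+1$, this follows directly from \eqref{eq:E}.

\emph{Step 5: conclusion.}
The final $g_1$ is at least $q_k+\sum_tc_t$. Hence
\[
\tfrac12(g_1-1)^2\ge b\mu_k(g_1-1)-\tfrac12b^2\mu_k^2\ge b\mu_k\sum_tc_t-\bigl(b+\tfrac12b^2\bigr)\mu_k^2 .
\]
Add this to \eqref{eq:Efinal} and use \eqref{eq:v}. The bracket in \eqref{eq:Efinal} becomes the bracket in $\Lambda^\epsilon_k(x_t)$. That bracket is nondecreasing in $h$, so every initial partial sum of $\Lambda_k^\epsilon(x_t)$ is at most $[\Lambda_k^\epsilon(x_t)]_+$. The bound $\sum_t\lambda_t/R^{(t)}_{x_tx_t}\le\sigma$ completes the proof.
\end{proof}

\begin{lemma}[Three bounds on the loss]\label{lem:loss}
For all $x\ge1$:
\begin{enumerate}
\item[(a)] $\Lambda_k^0(x)\le\frac54\mu_k\sum_{h\le k}q_h\mu_h$.
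\item[(b)] If $\sum_{h\le k}q_h(\mu_h-\epsilon\mu_k)\le0$, then $\Lambda_k^\epsilon(x)\le\sum_{h\le k}q_h\mu_h(\mu_h-\epsilon\mu_k)$.
\item[(c)] If $k\le H$ and $\zeta_k\mu_k/m_k\ge0.84$, then $\Lambda_k^0(x)\le\sum_{h\le k}q_h\mu_h(\mu_h+m_k/6)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $w=\phi_k/\mu_k$. If $\psi_h(\mu_h-\zeta_k\phi_k)$ is positive, then $\psi_h\le\psi_k$ and $\mu_h\le\mu_k$ bound it by $\mu_h\mu_k(1+w)(1-2w/5)\le\frac{49}{40}\mu_h\mu_k$.

(b) Drop the term $-\zeta_k\phi_k$ and write $\psi_h=\mu_h+\phi_h$. The sequences $\phi_h$ and $\mu_h$ are oppositely ordered. Chebyshev's sum inequality with weights $q_h$ gives $\sum_{h\le k}q_h\phi_h(\mu_h-\epsilon\mu_k)\le0$.

(c) Put $y=m_hx$ and $Y=m_kx$. The termwise inequality is equivalent to $\mu_he^{-y}-\frac{m_k}6(1-e^{-y})\le\zeta_k\phi_k(x)$. After multiplying by $x$, it suffices to prove
\[
ye^{-y}-\frac Y6(1-e^{-y})\le0.84\,\frac{Y}{e^Y-1}.
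\]
The left side is nonpositive if $Y\ge6$. Otherwise put $w=1-Y/6$. The maximum of the left side over $y$ is $e^{-w}-1+w\le w^2/2$, so we need $w^2(e^Y-1)/Y\le1.68$. For $Y\le2$, this quantity is at most $e^{-Y/3}e^{Y/2}\sinh1<1.65$. On $[2,6)$, the function $w^2e^Y/Y$ has logarithmic derivative $(Y-2)(3-Y)/(Y(6-Y))$, so it is at most $e^3/12<1.68$.
\end{proof}

For the ladder we also use, for $s\ge1$ and $k\le H+1$,
\begin{equation}\label{eq:ladder}
\sum_{h\le k}q_h\mu_h^s\le\frac{\mu_k^s}{1-r^s}.
\end{equation}
Indeed, $1-e^{-m}\ge\mu_hm/m_h$ for $m\le m_h$. Therefore
\[
\int_{rm_h}^{m_h}s(1-e^{-m})^{s-1}e^{-m}\,dm\ge(1-r^s)q_h\mu_h^{s-1}m_h\ge(1-r^s)q_h\mu_h^s,
\]
and the integrals telescope. In particular, the hypothesis of Lemma~\ref{lem:loss}(b) holds for the ladder whenever
\begin{equation}\label{eq:eps}
\epsilon(1-r)\sum_{h\le k}q_h\ge1 .
\end{equation}

\subsection{Proofs of Section~\ref{sec:finite} (finite-depth case)}\label{app:finite}

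Put $\nu_h=e^{m_h}-1$ and
\[
\chi_h(\delta)=\frac{\nu_h\delta}{(\nu_h+\delta)^2}=\frac{q_h\mu_h\delta}{(\mu_h+q_h\delta)^2}.
\]

\begin{lemma}[A necessary condition]\label{lem:nec}
If $p$ has no interior peak for infinitely many $n$, then $\frac\tau H\sum_h\chi_h(\delta)\le1$ for all $\delta\in(0,1]$.
\end{lemma}

\begin{proof}
If $\pi_{d+1}>\pi_d$, summability gives $d'>d+1$ with $\pi_{d'}<\pi_{d+1}$. Then $p$ has an interior peak for all large $n$. So $\pi$ is nonincreasing, and hence $(1-z)\Pi(z)$ is nonincreasing on $[0,1)$. With $z=1-\delta$ and $\alpha(z)\le1$, formula \eqref{eq:gf} gives
\[
1\ge\delta\,\frac{\Pi'(z)}{\Pi(z)}\ge\tau\delta\,\alpha'(z)=\frac\tau H\sum_h\chi_h(\delta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:load}]
(i) We have $\eta+\eta^2/2\le3\lambda/4$. Lemma~\ref{lem:main} with $\epsilon=0$ and Lemma~\ref{lem:loss}(a) give $v(\omega)\ge(\frac12-\frac34\lambda-\frac54\Theta)\mu_k^2\ge0$ for every path. Now apply \eqref{eq:tree}.

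(ii) The sequence $\pi$ has the same path expansion, with $\psi_h$ replaced by $\mu_h$ and no bound on lengths. The weights no longer depend on position. The children of a path of type $k$ thus have total relative weight at most
\[
q_k+\frac\sigma H\sum_{h\le k}q_h\mu_h\le q_k+\Theta\mu_k\le1 .
\]

(iii) For $h\le k$ we have $\chi_h(\mu_k)\ge q_h\mu_h/(4\mu_k)$. If the conclusion failed, Lemma~\ref{lem:nec} would give $(1-\lambda)\Theta\le\tau\Theta/\sigma\le4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
If $m_-\le m_h\le m_+$, then $m_-\le\nu_h\le(e-1)m_+$. Consequently
\[
1=\frac{m_-}{\nu_h+m_-}+\int_{m_-}^{m_+}\chi_h(\delta)\frac{d\delta}\delta+\frac{\nu_h}{\nu_h+m_+}
\le2\chi_h(m_-)+\int_{m_-}^{m_+}\chi_h(\delta)\frac{d\delta}\delta+e\,\chi_h(m_+).
\]
Sum over these heads, apply Lemma~\ref{lem:nec}, and use $2+e<5$. This proves the first bound, and $\tau\le L+5$ is a special case.

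Let $G$ be the fraction of slopes that are at least $e^{-s}$. The first bound gives $\tau G\le s+5$ and $\tau(1-G)\le L-s+5$. Hence both $LG-s$ and $L(1-G)-(L-s)=s-LG$ are at most $5+[L-\tau]_+$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:32}]
Here $r=2^{-1/4}$. Let $\tau\le3$. We check that the bound of Lemma~\ref{lem:main} is strictly positive for every type when $\eta=0$ and $\sigma=\tau$. The same then holds for $\lambda_t=\tau/T$ with $T$ large.

For $k\le25$ we have $m_k\le1/4$, so $\zeta_k>0.98$ and $m_k/\mu_k<1.131$. Lemma~\ref{lem:loss}(c) and \eqref{eq:ladder} give
\[
\frac\tau H\Lambda_k^0\le\frac3{32}\Bigl(\frac1{1-r^2}+\frac{1.131}{6(1-r)}\Bigr)\mu_k^2<0.44\,\mu_k^2 .
\]
For $k\ge26$ we have $\sum_{h\le k}q_h\ge26-m_{26}/(1-r)>24.1$, so \eqref{eq:eps} holds with $\epsilon=0.261$. For all $w\ge0$,
\[
w-\epsilon\le\frac{2}{3\sqrt{3\epsilon}}\,w^{3/2}\le0.754\,w^{3/2}.
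\]
Apply this with $w=\mu_h/\mu_k$ in Lemma~\ref{lem:loss}(b). By \eqref{eq:ladder},
\[
\frac\tau H\Lambda_k^\epsilon\le\frac3{32}\cdot\frac{0.754}{1-r^{5/2}}\,\mu_k^2<0.202\,\mu_k^2,
\qquad\text{while}\qquad\frac12-\epsilon-\frac{\epsilon^2}2>0.204 .
\]
This proves convexity. The second claim follows from Theorem~\ref{thm:load}(ii), since $32(1-r)>5.09$. The third follows from Lemma~\ref{lem:nec}, since direct evaluation gives $\sum_h\chi_h(1/16)>4.9>32/6.6$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:deep} (large-depth case)}\label{app:deep}

Under Assumption~\ref{ass}, $r\to1$, $\eta\to0$ and $H(1-r)\sim L$. Both $\sigma/H$ and $\tau/H$ equal $(\theta+o(1))(1-r)$. Inequalities below are meant eventually.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(i)]
\emph{Steep anchors.}
Since $\theta<1$, we can fix $M\ge1$ so that $\epsilon=e/M$ satisfies $\frac12-\epsilon-\frac{\epsilon^2}2>\frac\theta2$. If $k(1-r)\ge M$, then \eqref{eq:eps} holds, because $q_h\ge e^{-1}$ for $h\le H$ and $H(1-r)\ge M$. Lemma~\ref{lem:loss}(b) and \eqref{eq:ladder} give $\frac\sigma H\Lambda_k^\epsilon\le(\frac\theta2+o(1))\mu_k^2$. So $v(\omega)\ge0$ for these types, whatever $n$ is.

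The remaining types have $k(1-r)<M$, and hence $m_k\le e^{2M}m_1\to0$. For them we apply Lemma~\ref{lem:main} with $\epsilon=0$.

\emph{All lengths, when $\theta<3/4$.}
Since $\zeta_k\mu_k/m_k\to1$ uniformly, Lemma~\ref{lem:loss}(c) and \eqref{eq:ladder} give $\frac\sigma H\Lambda_k^0\le(\frac\theta2+\frac\theta6+o(1))\mu_k^2$. As $2\theta/3<1/2$, again $v(\omega)\ge0$.

For general $\theta<1$, we may pass to subsequences and assume that $nm_1\to0$ or $nm_1\to\infty$.

\emph{Short contexts.}
If $nm_1\to0$, then $\phi_k(x)\ge1/n-\mu_k\ge3\mu_k$ for $x\le n$. So $\Lambda_k^0\le0$ and $v(\omega)\ge0$.

\emph{Long contexts.}
Let $nm_1\to\infty$. If $j\ge n/2$, then $\psi_h(x)\le\mu_h+2/n=(1+o(1))\mu_h$ for $x\ge j$. Thus $\frac\sigma H\Lambda_k^0\le(\frac\theta2+o(1))\mu_k^2$ and $v(\omega)\ge0$.

If $j<n/2$, some terms of \eqref{eq:tree} may be negative, and we show that they carry little weight. Lemma~\ref{lem:loss}(a) gives $\frac\sigma H\Lambda_k^0\le\frac54k(1-r)\mu_k^2$. Put $k_0=2\lfloor1/(8(1-r))\rfloor$. Together with the bound for steep anchors, this gives
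\begin{equation}\label{eq:goodbad}
v(\omega)\ge\mu_1^2/6\quad(k\le k_0),\qquad v(\omega)\ge-\tfrac54Me^{4M}\mu_1^2\quad(k>k_0).
\end{equation}
Let $m'=m_{k_0/2}$. Since $r^{k_0/2}\to e^{-1/8}<0.9$, we have $m_h-m'\ge m_h/10$ for $h>k_0$. For $\ell\ge1$, comparison with $\int e^{-y/10}dy$ over the intervals $[r\ell m_h,\ell m_h]$ gives
\[
\ell\sum_{h>k_0}\mu_hq_h^\ell\le e^{-m'\ell}\sum_h\ell m_he^{-\ell m_h/10}\le\frac{10\,e^{-m'\ell}}{1-r}.
\]
On the other hand,
\[
\sum_{h\le k_0}\mu_hq_h^\ell\ge\frac{k_0}2\,\mu_1e^{-m'\ell}\ge\frac{m_1e^{-m'\ell}}{10(1-r)} .
\]
The ratio $\psi_h(x)/\mu_h$ is nonincreasing in $h$. So, at every position $x$,
\begin{equation}\label{eq:swap}
\ell\sum_{h>k_0}\psi_h(x)q_h^\ell\le\frac{100}{m_1}\sum_{h\le k_0}\psi_h(x)q_h^\ell .
\end{equation}
Let $Z_>$ and $Z_\le$ be the total weights of paths ending at $j$ with type greater than $k_0$ and at most $k_0$, respectively. Hop lengths sum to $n-j$. Thus $(n-j)Z_>$ counts the paths of the first kind with one marked hop, weighted by its length. Sum over the head of the marked hop and apply \eqref{eq:swap}. This produces the paths with exactly one hop whose head is at most $k_0$, each once. Therefore
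\[
Z_>\le\frac{200}{nm_1}Z_\le=o(Z_\le)
\]
uniformly in $j<n/2$. By \eqref{eq:goodbad}, the sum in \eqref{eq:tree} is positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(ii)]
Fix $z\in[0,1)$. By \eqref{eq:gf}, $\lambda\to0$ and convergence of Riemann sums,
\[
\log\frac{\Pi(z)}{\Pi(0)}=(1+o(1))\,\tau\bigl(\alpha(z)-\alpha(0)\bigr)\longrightarrow
\theta\sum_{\ell\ge1}z^\ell\int_0^1e^{-m\ell}\,\frac{1-e^{-m}}m\,dm=:\log U(z).
\]
The continuity theorem for series with nonnegative coefficients gives $\pi_d/\pi_0\to u_d:=[z^d]U(z)>0$.

The integral is $1/\ell+O(\ell^{-2})$. Sequences of order $(1+\ell)^{-2}$ form a Banach algebra under convolution. Hence $U(z)=(1-z)^{-\theta}V(z)$, where $V$ has coefficients $V_\ell=O(\ell^{-2})$ and $V(1)>0$. In the sum $u_d=\sum_\ell V_\ell\binom{d-\ell+\theta-1}{d-\ell}$, the terms with $\ell>d/2$ contribute $O(d^{\theta-2})$. Dominated convergence for the others gives $u_d\sim V(1)d^{\theta-1}/\Gamma(\theta)$.

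It remains to compare $p$ with $\pi$. In rows $i\ge n-d$, each causal entry of $R^{(t)}$ exceeds its long-context limit by at most $\lambda_t/(n-d)$. The $t$-th factor of \eqref{eq:gf} has nonnegative coefficients and constant term at least $1-\lambda_t$. Hence
\[
\pi_d\le p(n-d)\le[z^d]\ \Pi(z)\exp\frac{\sigma}{(n-d)(1-z)} .
\]
Since $\sigma/n\to0$, we obtain $p(n-d)/\pi_0\to u_d$ for each $d$. As $u_0=1$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(iii)]
Fix $s>0$ and put $\delta=1-e^{-sm_1}$. Then
\begin{equation}\label{eq:gamma}
-\log\Pi(e^{-sm_1})=(1+o(1))\frac\tau H\sum_h\frac{\delta}{\nu_h+\delta}\longrightarrow\theta\int_1^\infty\frac{s}{w+s}\frac{dw}w=\theta\log(1+s).
\end{equation}
This is a Riemann sum in $w=m_h/m_1$, and the bound $s/w$ on its terms controls the tail. So $m_1$ times the lag has the stated gamma limit under $\pi$. Since $p(n-d)\ge\pi_d$, the two lag distributions differ in total variation by at most $\sum_{d\ge n}\pi_d\to0$.

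By the gamma limit, some $j\ge n-1/m_1$ has $p(j)\ge cm_1$, with $c>0$ fixed. Some $i\le n/2$ has $p(i)\le3/n=o(m_1)$. Finally, $\tau A_{nn}\le\tau/(H(1-r))+\tau/n=O(1)$, so
\[
p(n)\le e^{-\tau(1-A_{nn})}=O(e^{-\tau}).
\]
This is $o(m_1)$ when $\theta>1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:U}]
If $\theta>1$, then $u_d\to\infty$, and the claim follows from Theorem~\ref{thm:sharp}(ii).

Let $\theta<1$. Convexity is Theorem~\ref{thm:sharp}(i). Since $u_d>0$ and $u_d\to0$, the lags of all minimizers tend to infinity. It remains to exclude position $1$. At least a fraction $(L-\log n)/L$ of the heads have $m_h\le1/n$. From position $x$, such a head gives every admissible position probability at least $1/(ex)$, so its mean step is at least $(x-1)/(2e)$. Iterating over layers,
\[
\sum_j(j-1)p(j)\le(n-1)\exp\Bigl(-\frac{\tau(L-\log n)}{2eL}\Bigr)=o(n).
\]
A convex profile minimized at $1$ is nondecreasing, which would make this sum at least $(n-1)/2$.
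\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:window}]
It suffices to treat $\theta=1$. Indeed, counterexamples with $\theta$ tending to $1$ would yield one with $\theta=1$ by diagonal selection.

Put $X=\log2$, so $nm_1\to X$. Split $A=A^0+A^1$ according to $\psi_h=\mu_h+\phi_h$. Uniformly for $n/2\le j\le i\le n$, Riemann sums give
\[
\frac{\tau A^1_{ij}}{m_1}-\beta\bigl(m_1i,\,m_1(i-j)\bigr)\to0,\qquad
\beta(x,y)=\int_1^\infty\frac{e^{-wy}}{e^{wx}-1}\,dw=\sum_{l\ge1}\frac{e^{-lx-y}}{lx+y}.
\]
Since $\sum_l2^{-l}/l=X$ and $\sum_l2^{-l}/l^2=\pi^2/12-X^2/2$, at $(X,0)$ we have
\[
\beta=1,\qquad-\partial_x\beta=\frac2X,\qquad-\partial_y\beta=\frac12+\frac{\pi^2}{12X^2}.
\]

Expand $e^{\tau(A-I)}$ by Duhamel's formula. The term of order $k$ is the integral of
\[
e^{s_0\tau(A^0-I)}\,(\tau A^1)\,e^{s_1\tau(A^0-I)}\cdots(\tau A^1)\,e^{s_k\tau(A^0-I)}
\]
over the simplex $s_0+\dots+s_k=1$, which has volume $1/k!$. Multiply lags by $m_1$ and restrict them to $[0,X/3]$. By \eqref{eq:gamma}, the $i$-th exponential factor adds in the limit an independent gamma variable of shape $s_i$. Each factor $\tau A^1$ adds a jump with bounded density $\beta$. The term of order $k$ has mass at most $C^k/k!$ on this range, for a constant $C$, so we may pass to the limit term by term.

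The gamma variables sum to a standard exponential variable, which is independent of their proportions. The limit therefore has a density $\sum_k\varrho_k$, where
\[
\varrho_0(y)=e^{-y},\qquad
\varrho_1(y)=\int_0^ye^{-u}\,\mathbb E\,\beta(X-uB,\,y-u)\,du,\qquad
\varrho_2(y)=\frac{y^2}4+O(y^3),
\]
and $\varrho_k(y)\le(Cy)^k/k!$ for all $k$. Here $B\in[0,1]$ is the share of the first gamma variable, and its mean is $\int_0^1s_0\,ds_0=1/2$. Taylor expansion gives
\[
\varrho_1(y)=y+\frac{y^2}2\Bigl(\frac1X-\frac32-\frac{\pi^2}{12X^2}\Bigr)+O(y^3),\qquad
\sum_k\varrho_k(y)=1-\frac{\pi^2/12-\log2}{2X^2}\,y^2+O(y^3).
\]
Since $\pi^2/12>\log2$, the limiting masses of $[0,y)$, $[y,2y)$ and $[2y,3y)$ have a negative second difference for small $y$. The sums of a convex sequence over three consecutive blocks of $\lfloor y/m_1\rfloor$ terms have a nonnegative second difference. Hence $p$ is eventually not convex.
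\end{proof}

\end{document}
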